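# A short proof of the large deviations upper bound for the kernel mode estimator

Claude

*Autonomous unpublished manuscript*

We give a short proof of the large deviations upper bound of Mokkadem, Pelletier, and Worms for the kernel estimator of the mode. The observations are i.i.d., the density is uniformly continuous with a unique mode, the kernel is integrable and Hölder continuous, and the bandwidth satisfies $h_n\to0$ and $nh_n/\ln(1/h_n)\to\infty$. The proof consists of one application of Hoeffding's inequality and one of Markov's. It gives a larger exponent than the original and needs no moment condition.

*Key words and phrases:* mode, kernel estimator, large deviations, first moment method.

## 1. Introduction

Consider independent real random variables $X_1,\dots,X_n$ with a common density $f$ whose maximum is attained at a single point $\theta$. Given a kernel $K$ and bandwidths $h_n>0$, put

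$$f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big).$$

The kernel mode estimator $\theta_n$ is the smallest point at which $f_n$ attains its maximum.

This estimator goes back to Parzen [8]; for its consistency and limit law, see also Eddy [1] and Romano [9]. Large deviations of $f_n$ itself were studied by Louani [4], Worms [11], Gao [2], and Mokkadem, Pelletier, and Worms [7]. In [6], the last three authors proved, under assumptions (A1)–(A3) below, that

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\le-c(\varepsilon)\tag{1}$$

for every $\varepsilon>0$, with an explicit $c(\varepsilon)>0$.

Their proof takes six lemmas and passes through the uniform deviations of $|f_n-f|$. These are bounded by a covering argument on a window of exponentially growing length, and a moment of order $\alpha$ controls the probability that $\theta_n$ leaves the window. Balancing the two bounds costs a factor $\alpha/(1+\alpha)$ in the exponent. The same loss appears in later uniform bounds for recursive estimators [5, Theorem 5].

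Our purpose is to prove the theorem of [6] without estimating $\sup|f_n-f|$. We use two observations.

* The maximum of $f_n$ is at least its average over a fixed interval around $\theta$. This average is an empirical mean of bounded variables, so $f_n(\theta_n)$ is very unlikely to be much below $f(\theta)$.
* A high peak of $f_n$ makes the integral of $|f_n|e^{unh_nf_n}$ large, for $u>0$. Thanks to the factor $|f_n|$, the expectation of this integral can be bounded directly, even over an unbounded set.

No truncation, covering, or analysis of a Legendre transform is needed.

Controlling a maximum through exponentials summed over all locations is a known device for scan statistics; see Siegmund and Yakir [10]. Weighting by $|f_n|$ is a form of the usual size-biasing argument. The Hölder estimate and the one-point Laplace transform in Section 4.2 also appear in [6], and we derive them again. We are not aware of an earlier use of the two observations above for the mode.

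## 2. Assumptions and main result

The assumptions are those of [6].

**(A1)** *The density.*

- i) There is a point $\theta$ with $f(x)<f(\theta)$ whenever $x\ne\theta$.
- ii) $f$ is uniformly continuous on $\mathbf R$.
- iii) $\mathbf E|X_1|^\alpha<\infty$ for some $\alpha>0$.

**(A2)** *The kernel.*

- i) $K$ is integrable and $\int K=1$.
- ii) $|K(x)-K(y)|\le L|x-y|^\beta$ for some $L,\beta>0$ and all $x,y$.
- iii) $|x|^\gamma K(x)$ is bounded for some $\gamma>0$.

**(A3)** *The bandwidth.* $h_n\to0$ and $nh_n/\ln(1/h_n)\to\infty$.

*Remark.* The kernel may change sign. Being integrable and uniformly continuous, it is bounded and vanishes at infinity. Hence $f_n$ is continuous, vanishes at infinity, and has integral 1, so $\theta_n$ exists.

We keep the notation of [6]. Let

$$\begin{aligned}
M_r&=\sup\{f(x):\ f(x)>f(y)\text{ for some }y\text{ with }\theta<y<x\},\\
M_l&=\sup\{f(x):\ f(x)>f(y)\text{ for some }y\text{ with }x<y<\theta\},
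\end{aligned}$$

with $\sup\emptyset=0$, and

$$a_r=\sup\{a\ge0: f\ge M_r\text{ on }[\theta,\theta+a]\},\qquad a_l=\sup\{a\ge0: f\ge M_l\text{ on }[\theta-a,\theta]\}.$$

For $\varepsilon>0$, write

$$m_r(\varepsilon)=\begin{cases}f(\theta+\varepsilon)&\text{if }\varepsilon<a_r,\\ M_r&\text{if }\varepsilon\ge a_r,\end{cases}\qquad
m_l(\varepsilon)=\begin{cases}f(\theta-\varepsilon)&\text{if }\varepsilon<a_l,\\ M_l&\text{if }\varepsilon\ge a_l.\end{cases}$$

Finally, let

$$\psi(u)=\int_{\mathbf R}(e^{uK(z)}-1)\,dz,\qquad I(t)=\sup_{u\in\mathbf R}\{ut-\psi(u)\},$$

$$g(\delta)=f(\theta)\,I\Big(1+\frac{\delta}{f(\theta)}\Big),\qquad G(\delta)=\min\{g(\delta),g(-\delta)\}.$$

The main theorem of [6] reads as follows.

**Theorem 1.** *Under* (A1)–(A3), *for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{\theta_n-\theta\ge\varepsilon\}\le-\frac{\alpha}{1+\alpha}\,G\Big(\frac{f(\theta)-m_r(\varepsilon)}2\Big),$$

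$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{\theta-\theta_n\ge\varepsilon\}\le-\frac{\alpha}{1+\alpha}\,G\Big(\frac{f(\theta)-m_l(\varepsilon)}2\Big).$$

We obtain it from a stronger statement. For $0\le m\le f(\theta)$, set

$$J(m)=\sup_{u\ge0}\{uf(\theta)-m\psi(u)\}.$$

**Theorem 2.** *Suppose that* (A1) i)–ii), (A2) i)–ii), *and* (A3) *hold. Let $0\le m\le f(\theta)$, and let $F$ be a Borel set on which $f\le m$. Then*

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{\theta_n\in F\}\le-J(m).$$

As Section 4 shows, it follows that Theorem 1 remains true without (A1) iii) and (A2) iii), with $\alpha/(1+\alpha)$ replaced by 1, and with the argument of $G$ doubled.

## 3. Considerations on the functions $\psi$, $G$, and $J$

Because $K$ is bounded and integrable, $e^{uK}-1$ is integrable for every $u$. From $e^s-1\ge s$ and $\int K=1$ we get $\psi(u)\ge u$. The only other fact we need is

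$$J(m)\ge G(\delta)\ge0\qquad\text{for }0\le\delta\le f(\theta)-m.\tag{2}$$

To see this, rewrite the definition of $g$ as

$$g(\delta)=\sup_{u\in\mathbf R}\{u\delta-f(\theta)(\psi(u)-u)\}.\tag{3}$$

Taking $u=0$ shows that $g\ge0$ everywhere, hence $G\ge0$. For $\delta\ge0$, a negative $u$ gives a nonpositive value in (3), so the supremum may be restricted to $u\ge0$. For such $u$, and $\delta$ as in (2),

$$u\delta-f(\theta)(\psi(u)-u)\le u(f(\theta)-m)-m(\psi(u)-u)=uf(\theta)-m\psi(u).$$

Thus $G(\delta)\le g(\delta)\le J(m)$, which proves (2).

Since $\psi(u)-u=O(u^2)$ as $u\to0$, formula (3) also shows that $G(\delta)>0$ for $\delta\ne0$.

## 4. Proof of the results

The two observations of the introduction take the following form. Both lemmas hold under the assumptions of Theorem 2, and they are proved in Sections 4.1 and 4.2.

**Lemma 1.** *For every $t<f(\theta)$ there is $c>0$ such that, for all large $n$,*

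$$\mathbf P\{f_n(\theta_n)<t\}\le e^{-cn}.$$

**Lemma 2.** *For every $t>0$ and $u\ge0$,*

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{\theta_n\in F,\ f_n(\theta_n)\ge t\}\le m\psi(u)-ut.$$

*Proof of Theorem 2.* For $0<t<f(\theta)$,

$$\mathbf P\{\theta_n\in F\}\le\mathbf P\{f_n(\theta_n)<t\}+\mathbf P\{\theta_n\in F,\ f_n(\theta_n)\ge t\}.$$

By Lemma 1 the first term is negligible at speed $nh_n$, since $-c/h_n\to-\infty$. So the bound of Lemma 2 also holds for $\mathbf P\{\theta_n\in F\}$. Let $t\uparrow f(\theta)$, then take the infimum over $u\ge0$. ∎

*Proof of Theorem 1.* We first check that $f\le m_r(\varepsilon)$ on $[\theta+\varepsilon,\infty)$. For $\theta\le y\le x$ we have

$$f(x)\le\max\{f(y),M_r\},$$

because $f(x)>f(y)$ forces $\theta<y<x$, and then $f(x)\le M_r$ by definition. If $\varepsilon<a_r$, take $y=\theta+\varepsilon$, where $f(y)\ge M_r$. If $\varepsilon\ge a_r$, take $y=\theta+a_r$, where $f(y)=M_r$ by continuity. In both cases the maximum equals $m_r(\varepsilon)$. Symmetrically, $f\le m_l(\varepsilon)$ on $(-\infty,\theta-\varepsilon]$.

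Now apply Theorem 2 to these two half-lines. The result follows from (2) with $\delta=(f(\theta)-m)/2$, since $\alpha/(1+\alpha)<1$. ∎

Choosing $\delta=f(\theta)-m$ instead gives the improvement stated after Theorem 2. Taking the union of the two half-lines, with $m=\max\{m_r(\varepsilon),m_l(\varepsilon)\}$, gives the two-sided bound (1), which is Corollary 1 of [6].

In the proofs of the lemmas we write $h=h_n$ and $Y_i(x)=K((X_i-x)/h)$, so that $nhf_n(x)=\sum_iY_i(x)$.

### 4.1. Proof of Lemma 1

Choose an interval $B$ around $\theta$, of finite length $|B|>0$, over which the average $\mu$ of $f$ exceeds $t$. Since $\theta_n$ maximizes $f_n$,

$$f_n(\theta_n)\ge\frac1{|B|}\int_Bf_n(x)\,dx=\frac1n\sum_{i=1}^nW_i,\qquad W_i=\frac1{h|B|}\int_BY_i(x)\,dx.$$

For each $n$ the $W_i$ are i.i.d., and $|W_i|\le b:=|B|^{-1}\int|K|$. By dominated convergence,

$$\mathbf EW_1=\frac1{|B|}\int_B\int_{\mathbf R}K(z)f(x+hz)\,dz\,dx\longrightarrow\mu .$$

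Hoeffding's inequality [3] states that, for i.i.d. variables with values in $[-b,b]$ and any $s>0$,

$$\mathbf P\Big\{\frac1n\sum_{i=1}^nW_i\le\mathbf EW_1-s\Big\}\le e^{-ns^2/(2b^2)}.$$

Take $s=(\mu-t)/2$. Then $\mathbf EW_1-s\ge t$ for large $n$, and the lemma follows. ∎

### 4.2. Proof of Lemma 2

Let $\rho=h^{1+2/\beta}$, and let $F_n$ be the open $\rho$-neighbourhood of $F$. We apply Markov's inequality to

$$Z_n=\int_{F_n}|f_n(x)|\,e^{unhf_n(x)}\,dx .$$

*A peak makes $Z_n$ large.* If $|x-y|\le\rho$, then (A2) ii) gives

$$|f_n(x)-f_n(y)|\le Lh^{-1}(\rho/h)^\beta=Lh.$$

Take $n$ so large that $t_n:=t-Lh>0$. If $\theta_n\in F$ and $f_n(\theta_n)\ge t$, then $f_n\ge t_n$ on the interval $(\theta_n-\rho,\theta_n+\rho)\subset F_n$, and therefore

$$Z_n\ge2\rho\,t_n\,e^{unht_n}.\tag{4}$$

*The mean of $Z_n$.* Let $\omega$ be the modulus of continuity of $f$; it is bounded and tends to 0 at 0. For $x\in F_n$ we have $f(x)\le m+\omega(\rho)$. Since $\psi(u)\ge u\ge0$, it follows that

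$$\mathbf Ee^{uY_1(x)}=1+h\int_{\mathbf R}(e^{uK(z)}-1)f(x+hz)\,dz\le e^{h(m\psi(u)+\eta_n)},\tag{5}$$

where

$$\eta_n=\omega(\rho)\psi(u)+\int_{\mathbf R}|e^{uK(z)}-1|\,\omega(h|z|)\,dz .$$

The number $\eta_n$ does not depend on $x$, and it tends to 0 by dominated convergence.

As $|f_n(x)|\le(nh)^{-1}\sum_i|Y_i(x)|$ and the $Y_i(x)$ are i.i.d.,

$$\mathbf E\big[|f_n(x)|e^{unhf_n(x)}\big]\le\mathbf E\Big[\frac1h|Y_1(x)|e^{uY_1(x)}\Big]\,\big(\mathbf Ee^{uY_1(x)}\big)^{n-1}.$$

By Fubini's theorem and the substitution $z=(X_1-x)/h$, the integral of the first factor over all $x\in\mathbf R$ is the finite constant $C=\int|K|e^{uK}$. On $F_n$, the second factor is at most the $n$th power of the right side of (5), since that side is at least 1. Hence

$$\mathbf EZ_n\le C\,e^{nh(m\psi(u)+\eta_n)}.\tag{6}$$

By (4), (6), and Markov's inequality,

$$\mathbf P\{\theta_n\in F,\ f_n(\theta_n)\ge t\}\le\frac{C}{2\rho\,t_n}\exp\big\{nh\,(m\psi(u)-ut_n+\eta_n)\big\}.$$

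Here $t_n\to t$ and $\eta_n\to0$, while (A3) gives $nh\to\infty$ and $\ln(1/\rho)=(1+2/\beta)\ln(1/h)=o(nh)$. The lemma follows. ∎
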